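# Minimax Rates for the Oblique Rotation in Approximate Factor Models with Gaussian S-vine Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the approximate factor model of Han and Li (2025), an S-vine copula selects the oblique rotation of $K$ latent factors. For a fixed, identified model, they state a convergence rate close to $T^{-1/2}$. We show that no estimator of the factors has a uniform rate better than $T^{-1/(2K)}$, even with Gaussian pair copulas, a known non-Gaussian margin and no idiosyncratic errors. The obstruction is strong correlation among the factors.

The exponent is exact for a class of Gaussian S-vines with unknown smooth non-Gaussian margins, full-rank serial dependence, a smooth standardised density, strong loadings, and errors uncorrelated with the factors. Let $n=\min(N,T)$, and let the squared factor correlations be at most $1-\Delta^2$, with $\Delta$ below a constant. The minimax rate for the factors is then $\min\{n^{-1/(2K)},n^{-1/2}\Delta^{1-K}\}$, and the loadings are uniformly consistently estimable if and only if $n\Delta^{2K}\to\infty$. For lognormal margins, we also give a lower bound with explicit dependence on $K$. It is of order $1/\log T$ when $K=\lceil\log T\rceil$.

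*Keywords:* Latent factor; Minimax lower bound; Oblique rotation; Polynomial interpolation; Semiparametric copula model.

*JEL Classification:* C14, C32, C38, C55.

## 1. Introduction

### 1.1. Background

Consider $N$ series generated by $K$ common factors,

$$X_t=\Lambda F_t+\varepsilon_t,\qquad t=1,\dots,T. \tag{1.1}$$

Principal component analysis (PCA) recovers the span of the factors, but not the individual factors. Han and Li (2025) recover these by searching for the oblique rotation under which they follow a stationary vine (S-vine) copula with nonparametric margins. Under an identification assumption, and with $N$ much larger than $T$, their Theorem 3.3 bounds the error of the rotated factors by $T^{-1/2}$ up to logarithms. In their simulations, the only design in which identification fails has both Gaussian margins and Gaussian pair copulas.

This paper asks whether that rate can hold uniformly once the margins are kept away from normality. It cannot. Allowing correlated factors creates a second source of weak identification, whose severity increases with $K$. With the six factors of Han and Li's application, the best uniform rate is at most $T^{-1/12}$.

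### 1.2. Literature review

Bai and Ng (2002) give the basic theory of PCA for (1.1). S-vines are due to Nagler, Krüger and Min (2022) and include the M-vines of Beare and Seo (2015).

With independent factors, the rotation problem is independent component analysis (ICA). Non-Gaussianity gives identification (Comon, 1994), root-$T$ estimation is possible (Chen and Bickel, 2006), and identification weakens near normality (Lee and Mesters, 2024). Dependent components are treated through copulas by Ma and Sun (2007) and through moment restrictions by Mesters and Zwiernik (2024). We know of no earlier minimax theory for a rotation selected by a copula.

The closest lower bounds concern other models. Anderson et al. (2014) and Xiao et al. (2026) prove superpolynomial and exponential sample-size bounds for ICA with more sources than observed coordinates. Our loading matrices have full column rank, so no information about the factors is lost by projection. For finite mixtures, Chen (1995) and Heinrich and Kahn (2018) obtain slow rates from merging components. We use a similar principle, but the objects that merge are coordinates of one random vector, and the law is not linear in them. Related devices are the use of Chebyshev nodes for moment matching (Kong and Valiant, 2017) and of difference quotients to describe degenerate tensor decompositions (de Silva and Lim, 2008).

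Our upper bound uses cross-derivatives of a two-period log density, an idea from nonlinear ICA (Hyvärinen and Morioka, 2017; Schell and Oberhauser, 2023). They lead to a non-orthogonal diagonalisation problem, as in Bonhomme, Jochmans and Robin (2016). Afsari (2007) studies the noise sensitivity of such problems. To pass from one-dimensional projections to vectors, we choose a direction as in Doss et al. (2023).

### 1.3. Contribution

We make three contributions. First, we construct Gaussian S-vine models whose factors differ by order $b$, but which cannot be distinguished with fewer than order $b^{-2K}$ observations. They share one margin, which may be Student $t$, uniform or lognormal. The factors are the values of a smooth random curve at $K$ nearby points. The data reveal only the polynomial interpolating those values. We move the points by order $b$ while changing that polynomial by order $b^K$.

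Second, we prove a matching upper bound for Gaussian S-vines with unknown non-Gaussian margins, under Assumptions 1 and 2 below. Identification is derived from these assumptions, and no relation between $N$ and $T$ is needed. This gives minimax rates for both factors and loadings, in terms of $N$, $T$ and the largest factor correlation.

Third, for lognormal margins we track the dependence on $K$. Estimating the loadings to constant relative accuracy can require $e^K$ observations, although the angles between the factors are at least of order $K^{-2}$.

### 1.4. Organization of the Paper

Section 2 describes the model, an estimator and the least favourable family. Section 3 states the results, and Section 4 concludes. Appendix A proves the main results using the lemmas in Appendix B.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal B_r$ for the centred ball of radius $r$ in $\mathbb R^K$. The symbol $\Pi$ denotes a signed permutation matrix, and $\mathrm{TV}$ denotes total variation distance. Positive constants $c,C$ may change between lines.

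## 2. Model and Estimation Procedure

### 2.1. Model setting: Factor model with Gaussian S-vine common factors

The number $K\ge2$ is known and $N\ge K$. Each factor has mean zero and variance one, and

$$F_{jt}=f_j(Z_{jt}),\qquad \psi_j:=f_j^{-1}.$$

Here $f_j$ is continuous and strictly increasing. The process $Z_t$ is a nondegenerate stationary Gaussian vector autoregression with standard normal coordinates. Thus $F_t$ follows a Markovian S-vine with Gaussian pair copulas, whose parameters are partial correlations of $Z$.

Write $\operatorname{Var}(F_t)=HH^\top$, and define the standardised factors $Y_t=H^{-1}F_t$ and their loadings $L=\Lambda H$. The oblique rotation $H$ has unit rows $h_j^\top$. In matrix form, $X=YL^\top+\varepsilon$ is $T\times N$. The *separation* of the factors is

$$\operatorname{sep}=\min_{j\ne k}\{1-\operatorname{Corr}(F_{jt},F_{kt})^2\}^{1/2}.$$

It is the smallest sine of an angle between two rows of $H$. We use the losses

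$$\ell_F(\widetilde F,F)=\min_\Pi\Big(\frac1T\sum_{t=1}^T\|\widetilde F_t-\Pi F_t\|^2\Big)^{1/2},\qquad
\ell_\Lambda=1\wedge\min_\Pi\frac{\|\widetilde\Lambda-\Lambda\Pi\|_F}{\|\Lambda\|_F}.$$

The first satisfies the triangle inequality. A lower bound for it also applies to the maximum error over $t$.

### 2.2. Estimation procedure: PCA and minimum distance

For laws on $\mathbb R^{2K}$, define

$$d(\mu,\mu')^2=\int\Big|\int e^{i\omega^\top x}\,(\mu-\mu')(dx)\Big|^2(1+\|\omega\|^2)^{-K-2}\,d\omega .$$

Let $\mathcal Q$ be the set of pairs $(H,\mu)$ allowed by Assumption 1 below, where $\mu$ is the law of $(Y_1,Y_2)$. Since $d$ is an $L^2$ distance, we can fix a sequence in $\mathcal Q$ whose laws are $d$-dense. Put $\eta=(N\wedge T)^{-1/2}$.

**Step 1:** Let $\widehat Y$ be $\sqrt T$ times the matrix of the $K$ leading eigenvectors of $XX^\top$, and let $\widehat L=X^\top\widehat Y/T$. Let $\widehat\mu$ be the empirical law of $(\widehat Y_t,\widehat Y_{t+1})$.

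**Step 2:** Take the first pair $(\widehat H,\widetilde\mu)$ in the sequence for which $d(\widetilde\mu,\widehat\mu)$ is within $\eta$ of its infimum. Set

$$\widetilde F_t=\widehat H\widehat Y_t,\qquad \widetilde\Lambda=\widehat L\widehat H^{-1}. \tag{2.1}$$

This estimator serves to establish the optimal rate. We make no claim about its computational cost.

### 2.3. A least favourable family

Let $\mathcal T_K$ be the Chebyshev polynomial of degree $K$. For $0<b\le1/8$ and $\tau\in[1/4,1/2]$, put

$$J=[-b,b],\qquad \gamma=2^{1-K}b^K,\qquad P_\tau(x)=\gamma\{\mathcal T_K(x/b)-\tau\}.$$

The polynomial $P_\tau$ is monic. Its roots, called the nodes, are

$$x_j(\tau)=b\cos\vartheta_j,\qquad \vartheta_j=(\arccos\tau+2\pi j)/K,\qquad j=1,\dots,K.$$

We identify $\xi=(\xi^{(0)},\dots,\xi^{(K-1)})^\top$ with the polynomial $\xi(x)=\sum_k\xi^{(k)}x^k$. The Vandermonde matrix $V_\tau$ maps a polynomial to its values at the nodes. For a function $a$, let $\mathcal I_\tau a\in\mathbb R^K$ be the polynomial of degree below $K$ that interpolates $a$ at the nodes.

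Given a marginal transformation $f$, define

$$\sigma(x)^2=\sum_{k=0}^{K-1}x^{2k},\quad z(x,\xi)=\frac{\xi(x)}{\sigma(x)},\quad u(x,\xi)=f(z(x,\xi)),\quad w_\tau(\xi)=\mathcal I_\tau u(\cdot,\xi).$$

Let $\xi_t\sim N(0,I_K)$ be a stationary Gaussian autoregression of order one with coefficient $\varrho I_K$, where $|\varrho|<1$. Put $W_t^\tau=w_\tau(\xi_t)$, and fix $L_0$ with $L_0^\top L_0=NI_K$. *Model $\tau$* is

$$F^\tau_t=V_\tau W^\tau_t,\qquad \Lambda=L_0V_\tau^{-1},\qquad\varepsilon_t=0,\qquad X_t=L_0W_t^\tau. \tag{2.2}$$

Its factors are $F^\tau_{jt}=f(z(x_j(\tau),\xi_t))$. Each $z(x,\xi_t)$ is standard normal, so this is a first-order Gaussian S-vine whose margins depend on neither $b$ nor $\tau$.

## 3. Asymptotics

The first two assumptions define the model class. They involve constants $M\ge1$ and $0<r\le1$.

**Assumption 1.**

(i) Every canonical correlation between $Z_1$ and $Z_2$ is at least $1/M$. The largest canonical correlations $\rho_k$ between $(Z_0,Z_1)$ and $(Z_k,Z_{k+1})$ satisfy $\sum_{k\ge1}\rho_k\le M$.

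(ii) $\mathrm E\|Y_t\|^4\le M$. On $\mathcal B_r\times\mathcal B_r$, the pair $(Y_1,Y_2)$ has a density $g$, and the derivatives of $\log g$ of orders $0,\dots,K+2$ are continuous with operator norm at most $M$.

(iii) Each $\psi_j$ is $C^3$ on $[-r,r]$, with $\psi_j'\ge1/M$ and its first three derivatives bounded by $M$. The set $\{x\in[-r,r]:|\psi_j''(x)|<1/M\}$ has Lebesgue measure at most $r/(2K^2)$.

**Assumption 2.** The eigenvalues of $L^\top L/N$ lie in $[1/M,M]$. Moreover, $\mathrm E\varepsilon_t=0$, $\mathrm E[\varepsilon_tF_t^\top]=0$, and

$$\mathrm E\|\varepsilon L\|^2\le MNT,\qquad \mathrm E\|\varepsilon^\top Y\|^2\le MNT,\qquad \mathrm E\|\varepsilon\|^2\le M(N+T\sqrt N).$$

A Gaussian margin has $\psi_j''=0$, so Assumption 1(iii) keeps every margin away from normality. Assumption 2 says that PCA sees $K$ strong factors. Neither assumption depends on the choice of the square root $H$.

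For $0\le\Delta\le1$, let $\mathcal M(\Delta)$ contain the models satisfying both assumptions with $\operatorname{sep}\ge\Delta$. Define

$$e_F=\min\{\eta^{1/K},\ \eta\Delta^{1-K}\},\qquad e_\Lambda=\min\{1,\ \eta\Delta^{-K}\},$$

where the second entries are infinite if $\Delta=0$. The lower bound holds for every margin of the following kind.

**Assumption 3.** The function $f$ is smooth, $f'>0$, and $f(Z)$ has mean zero and variance one for $Z\sim N(0,1)$. Every derivative of $\log f'$ has at most polynomial growth, and the first has at most linear growth. For some $m>2$, $\mathrm E|f(Z)|^m+\mathrm Ef'(Z)^m<\infty$.

After standardisation, this covers uniform and lognormal margins, $f(z)\propto z+\frac12\sin z$, and $t_\nu$ margins with $2<m<\nu$. The first three cases are immediate. For the $t_\nu$ density $g_\nu$, Mills' ratio gives $f'\le C(1+|z|)(1+|f|)$. Also $\log f'=-z^2/2-\log g_\nu(f)+\text{const}$ and $|(\log g_\nu)^{(k)}(x)|\le C_k(1+|x|)^{-k}$ for $k\ge1$. The growth conditions follow by induction with the chain rule, and the moment condition by Hölder's inequality.

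**Theorem 3.1.** *Fix $K\ge2$, $|\varrho|<1$ and $f$ satisfying Assumption 3. There are $c,\Delta_0,T_0>0$ with the following property. Let $T\ge T_0$, $N\ge K$ and $0\le\Delta\le\Delta_0$. Suppose that either $\Delta\le1/\log T$ or $\log f'$ is bounded.*

*Then there are two Gaussian S-vine factor models $\mathrm P_0,\mathrm P_1$, with all $f_j=f$, autoregressive coefficient $\varrho I_K$ and $\operatorname{sep}\ge\Delta$, such that all estimators satisfy*

$$\max_i\mathrm P_i(\ell_F\ge c\,e_F)\ge\tfrac13,\qquad \max_i\mathrm P_i(\ell_\Lambda\ge c\,e_\Lambda)\ge\tfrac13 .$$

*If $N\ge T$, both models have $\varepsilon=0$. If $\varrho\ne0$, $m>4$ and $f$ is real-analytic and not affine, both belong to $\mathcal M(\Delta)$ for constants $M,r$ depending only on $K,\varrho,f$.*

**Remark 1.** With $\Delta=0$ and $N\ge T$, the bound for the factors is $T^{-1/(2K)}$. It applies even if the margin is known. It survives adding errors independent of the factors, or enlarging the list of pair-copula families. The two models vary with $T$, so the theorem limits uniform versions of Han and Li's result and does not contradict a statement about a fixed model.

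**Remark 2.** The loadings in (2.2) are large when $b$ is small, because the standardised factors are kept strong. The noiseless bound for $\ell_F$ does not depend on this choice, since any $L_0$ of rank $K$ gives an equivalent experiment. Taking $L_0=\Lambda_0V_\tau$ gives the loadings $\Lambda_0$ and $\Lambda_0V_\tau V_{\tau'}^{-1}$ in models $\tau$ and $\tau'$. For given $\tau,\tau'$, neither depends on $b$.

The next theorem lets the number of factors grow.

**Theorem 3.2.** *Let $f(z)=(e^z-e^{1/2})/(e^2-e)^{1/2}$ and $\varrho=1/2$. There are absolute constants $c,T_0>0$ such that, for all $N\ge K\ge2$ and $T\ge T_0$, there are two models of the form (2.2) with $\operatorname{sep}\ge cK^{-2}T^{-1/(2K)}$ for which all estimators satisfy*

$$\max_i\mathrm P_i\big(\ell_F\ge cK^{-1}T^{-1/(2K)}\big)\ge\tfrac13,\qquad \max_i\mathrm P_i(\ell_\Lambda\ge c)\ge\tfrac13 .$$

For $T\le e^K$, the separation is at least of order $K^{-2}$, yet the loadings cannot be estimated to a fixed relative accuracy. For $K=\lceil\log T\rceil$, the factor error is at least of order $1/\log T$.

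The upper bound rests on a quantitative identification result.

**Proposition 3.3.** *Let $(H,\mu),(H',\mu')\in\mathcal Q$ and $\delta=d(\mu,\mu')$. Suppose that $H$ has separation at least $\Delta$. Then, for some $\Pi$,*

$$\|\Pi H'-H\|\le C\min\{\delta^{1/K},\ \delta\Delta^{1-K}\}.$$

*If $\Delta>0$ and $\delta\le c\Delta^K$, the same $\Pi$ satisfies $\|\Pi H'H^{-1}-I_K\|\le C\delta\Delta^{-K}$. The constants depend only on $K,M,r$.*

**Theorem 3.4.** *Fix $K,M,r$. As $N,T\to\infty$, the estimator (2.1) satisfies*

$$\ell_F=O_P(e_F),\qquad\ell_\Lambda=O_P(e_\Lambda),$$

*uniformly over $\mathcal M(\Delta)$ and $0\le\Delta\le1$. For each $K\ge2$ there are $r,M_0,\Delta_0>0$ such that these rates are minimax whenever $M\ge M_0$ and $\Delta\le\Delta_0$. In that case, the loadings are uniformly consistently estimable if and only if $(N\wedge T)\Delta^{2K}\to\infty$.*

**Remark 3.** The estimator does not use $\Delta$. For $N<T$, the lower bound uses errors that are uncorrelated with the factors but dependent on them, as Assumption 2 permits. We do not claim the same dependence on $N$ under independent errors.

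## 4. Conclusion

Non-Gaussian margins do not ensure that a copula determines the factor rotation accurately. Under Assumptions 1 and 2, correlation inflates the worst-case factor error by $\Delta^{1-K}$, up to a ceiling of $(N\wedge T)^{-1/(2K)}$. Evidence against normality should therefore be considered together with the correlations of the rotated factors.

The lower bounds apply to any S-vine model that contains the examples above. The upper bound is restricted to Gaussian pair copulas with full-rank serial dependence. Exact rates for serially independent factors, and for models built only from Frank, Clayton or Joe copulas, are not determined here.

## Appendix A. Proofs of the main results

The correlation between square-integrable functions of two jointly Gaussian vectors is at most their largest canonical correlation (Kolmogorov and Rozanov, 1960). Hence, for $U_t=a(\xi_t)$ in (2.2), or $U_t=a(Z_t,Z_{t+1})$ under Assumption 1(i),

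$$\operatorname{Var}\Big(\frac1T\sum_{t=1}^TU_t\Big)\le \frac CT\operatorname{Var}(U_1). \tag{A.1}$$

The constant depends only on $\varrho$ or $M$, respectively.

**Proof of Theorem 3.1.** Let $b\le b_0$, with $b_0$ small enough for Lemmas B.1 and B.4.

*Step 1: separation.* Lemma B.4(ii) gives a set $E$ of positive Gaussian probability on which $w=w_\tau(\xi)$ satisfies

$$|w(x)\pm w(x')|\ge c|x-x'|,\qquad x,x'\in J. \tag{A.2}$$

For standardised variables, $1-\operatorname{Corr}(F_j,F_k)^2\ge\frac12\min_\pm\mathrm E(F_j\pm F_k)^2$. Lemma B.1(i) therefore gives

$$\operatorname{sep}\ge cb/K^2=:c_1b. \tag{A.3}$$

By (A.1), for $T\ge T_0$, with probability at least $9/10$ a fraction at least $\mathrm P(\xi_1\in E)/2$ of the $\xi_t$ lie in $E$. Apply (A.2) to the node in Lemma B.1(ii) and to each node of model $\tau$. On this event,

$$\ell_F(V_\tau W^\tau,V_{\tau'}W^\tau)\ge cb|\tau-\tau'|/K=:2\kappa. \tag{A.4}$$

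Now set $\Delta_0=c_1b_0$ and

$$b=\max\{\Delta/c_1,\ b_0\eta^{1/K}\},\qquad\tau=1/4,\qquad\tau'=\tau+c_2\eta b^{-K},$$

where $c_2\le b_0^K/4$ will be chosen small. Then $\tau'\le1/2$, both separations are at least $\Delta$, and

$$\kappa\asymp e_F,\qquad|\tau-\tau'|\asymp e_\Lambda,\qquad\gamma|\tau-\tau'|\le c_2\eta.$$

*Step 2: the case $N\ge T$.* Use models $\tau$ and $\tau'$. Either $\log f'$ is bounded or $b\log T\le1/c_1+2K$. By Lemmas B.3 and B.4(iii), the laws of the data are within total variation $1/10+Cc_2\le1/5$.

The data determine $W$, and the factors under the two models are $V_\tau W$ and $V_{\tau'}W$. Whenever these are $2\kappa$ apart, any estimate is at least $\kappa$ from one of them. By (A.4),

$$\mathrm P_0(\ell_F\ge\kappa)+\mathrm P_1(\ell_F\ge\kappa)\ge\tfrac9{10}-\tfrac15>\tfrac23 .$$

By Lemma B.1(iii), the two values of $\log\|\Lambda\|_F$ differ by at least $|\tau-\tau'|/8$. If an estimate has $\ell_\Lambda<s\le1/2$ under both models, they differ by less than $\log\frac{1+s}{1-s}\le4s$. With $s=|\tau-\tau'|/32$, the two error probabilities therefore sum to at least $4/5$.

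*Step 3: the case $N<T$.* Build $W^\tau$ and $W^{\tau'}$ from the same process $\xi_t$, and write the population regression as

$$W_t^{\tau'}=BW_t^\tau+\zeta_t,\qquad \mathrm E\zeta_t=0,\qquad \mathrm E[\zeta_tW_t^{\tau\top}]=0.$$

Lemma B.4(i) gives

$$\|W_t^{\tau'}-W_t^\tau\|_{L^2}+\|B-I_K\|+\|\zeta_t\|_{L^2}\le Cb^K|\tau-\tau'|=Cc_2N^{-1/2}. \tag{A.5}$$

Let $\mathrm P_1$ be model $\tau'$. Let $\mathrm P_0$ have factors $F^\tau$, loadings $L_0BV_\tau^{-1}$ and errors $\varepsilon_t=L_0\zeta_t$. The two models produce exactly the same data.

By (A.4), (A.5), Markov's inequality and $\|V_{\tau'}\|\le C$, with probability at least $4/5$,

$$\ell_F(F^\tau,F^{\tau'})\ge2\kappa-Cb^K|\tau-\tau'|.$$

The values of $\log\|\Lambda\|_F$ differ by at least $(1/8-Cb^K)|\tau-\tau'|$. Since $K\ge2$, we may choose $b_0$ so that these bounds are at least $\kappa$ and $|\tau-\tau'|/16$. Arguing as in Step 2 gives both lower bounds.

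*Step 4: membership of the class.* Under the additional conditions, Lemma B.4(iv) gives Assumption 1. With $\Sigma_\tau=\operatorname{Var}(W_t^\tau)$, the standardised loadings are $L_0\Sigma_\tau^{1/2}$, $L_0\Sigma_{\tau'}^{1/2}$ or $L_0B\Sigma_\tau^{1/2}$. They satisfy the eigenvalue condition by Lemma B.4(i) and (A.5).

For the errors in Step 3, (A.5) gives $\mathrm E\|\varepsilon\|_F^2\le CT$, and hence $\mathrm E\|\varepsilon L\|^2\le CNT$. Finally, $\varepsilon^\top Y=L_0\sum_t\zeta_tY_t^\top$. Its summands have mean zero and, since $m>4$, bounded variance. Thus (A.1) gives $\mathrm E\|\varepsilon^\top Y\|^2\le CNT$. ∎

**Proof of Theorem 3.2.** Take $\tau=1/4$, $\tau'=1/2$ and $b=b_0T^{-1/(2K)}$, where $b_0$ is a small absolute constant. Lemmas B.3 and B.5 bound the total variation distance by

$$\tfrac1{10}+CC_0^Kb^K\sqrt T=\tfrac1{10}+C(C_0b_0)^K\le\tfrac15.$$

By Lemma B.5, (A.2)–(A.4) hold with absolute constants. Lemma B.1(iii) also holds with an absolute $b_0$ for this pair $\tau,\tau'$. The testing argument in Step 2 above completes the proof. ∎

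**Proof of Proposition 3.3.** In this proof, primes on $g$, matrices, vectors and eigenvalues refer to the second model.

*Step 1: averages of the log density.* On $\mathcal B_r^2$,

$$\log g-\log g'=(g-g')\int_0^1\frac{ds}{sg+(1-s)g'}.$$

By Assumption 1(ii), the integral has bounded derivatives up to order $K+2$. Parseval's identity and the Cauchy–Schwarz inequality give, for smooth $\Phi$ compactly supported in the interior of $\mathcal B_r^2$,

$$\Big|\int\Phi\,(\log g-\log g')\Big|\le C\|\Phi\|_{C^{K+2}}\,\delta. \tag{A.6}$$

*Step 2: a bounded matrix diagonalised by $H$.* Let $\Gamma=\operatorname{Var}(Z_1,Z_2)$ and $\Omega=-(\Gamma^{-1})_{21}$. Put $\Psi(y)=(\psi_j(h_j^\top y))_j$ and $D(y)=\operatorname{diag}(\psi_j'(h_j^\top y))$. Writing $\varphi_\Gamma$ for the $N(0,\Gamma)$ density,

$$g(y_1,y_2)=(\det H)^2\varphi_\Gamma(\Psi(y_1),\Psi(y_2))\det D(y_1)\det D(y_2).$$

Consequently,

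$$\nabla_{y_2}\nabla_{y_1}^\top\log g=H^\top D(y_2)\,\Omega\,D(y_1)H. \tag{A.7}$$

If $s_1,\dots,s_K$ are the canonical correlations between $Z_1$ and $Z_2$, then

$$|\det\Omega|=\frac{\prod_js_j(1-s_j^2)^{-1}}{\det\operatorname{Var}(Z_1)},\qquad
\sup\varphi_\Gamma\le\frac{\prod_j(1-s_j^2)^{-1/2}}{\det\operatorname{Var}(Z_1)}\le M^K|\det\Omega|.$$

Since $g(0,0)\ge e^{-M}$, we obtain

$$(\det H)^2|\det\Omega|\ge e^{-M}M^{-3K}. \tag{A.8}$$

This bound holds however close $H$ is to singularity.

If $y$ is uniform on $\mathcal B_{r/2}$, the density of $h_j^\top y$ is at most $K/r$. Assumption 1(iii) and a union bound give $y_0\in\mathcal B_{r/2}$ with $|\psi_j''(h_j^\top y_0)|\ge1/M$ for all $j$. Let $\phi$ be a translate of a fixed smooth probability density, supported within $\min\{r/4,1/(2M^2)\}$ of $y_0$. On this support, each $\psi_j''(h_j^\top y)$ keeps its sign and has modulus at least $1/(2M)$. Define

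$$\alpha_j=\int\phi(y)\psi_j'(h_j^\top y)\,dy,\qquad\beta_j=\int\phi(y)\psi_j''(h_j^\top y)\,dy,\qquad\theta_j=\frac{\beta_j}{\alpha_j}h_j.$$

Then $\|\theta_j\|\ge1/(2M^2)$.

Let $A_0$ be the integral of (A.7) against $\phi(y_1)\phi(y_2)$. For a unit vector $a$, let $A_a$ be the same integral of its derivative in $y_1$ along $a$. Then

$$A_0=H^\top\operatorname{diag}(\alpha_j)\,\Omega\operatorname{diag}(\alpha_j)H,\qquad
S:=A_0^{-1}A_a=H^{-1}\operatorname{diag}(a^\top\theta_j)H.$$

Assumption 1(ii) bounds $A_0$ and $A_a$, while (A.8) bounds $|\det A_0|$ from below. Thus $\|A_0^{-1}\|+\|S\|\le C$.

Define the corresponding objects for the second model using the same $\phi$. The same upper bounds hold, and we need no lower bound on $\|\theta_j'\|$. Integration by parts and (A.6) give $\|A_0-A_0'\|+\|A_a-A_a'\|\le C\delta$. Hence, for every unit $a$,

$$\|S-S'\|\le C\delta. \tag{A.9}$$

*Step 3: matching the rows.* Choose $a$ so that $|a^\top x|\ge c\|x\|$ for all the vectors $x=\theta_j-\theta_k$ and $x=\theta_j-\theta_k'$. For sufficiently small $c=c(K)$, a uniformly random unit vector has this property with positive probability. Put $\lambda_j=a^\top\theta_j$ and $\lambda_j'=a^\top\theta_j'$.

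The eigenvalues of any two $K\times K$ matrices $S,S'$ can be matched within distance $4(\|S\|+\|S'\|)^{1-1/K}\|S-S'\|^{1/K}$ (Bhatia, 1997, Section VIII.1). After relabelling,

$$|\lambda_j-\lambda_j'|\le C\delta^{1/K}. \tag{A.10}$$

For $j\ne k$, we also have $|\lambda_j-\lambda_k|\ge c\|\theta_j-\theta_k\|\ge c\|\theta_j\|\Delta\ge c\Delta$.

Suppose that $\Delta>0$ and $\delta\le c\Delta^K$ with $c$ small. Then (A.10) implies $|\lambda_j'-\lambda_k|\ge c\Delta$ for $j\ne k$. By (A.9), the characteristic polynomial $p(\lambda)=\prod_k(\lambda-\lambda_k)$ satisfies $|p(\lambda_j')|\le C\delta$. Therefore

$$|\lambda_j-\lambda_j'|\le C\delta\Delta^{1-K}. \tag{A.11}$$

If $\delta>c\Delta^K$, then (A.11) follows directly from (A.10).

Since $\theta_j'$ is a multiple of $h_j'$, the sine of the angle between $h_j$ and $h_j'$ is at most

$$\|\theta_j-\theta_j'\|/\|\theta_j\|\le C|\lambda_j-\lambda_j'|.$$

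Choosing the signs of the $h_j'$ proves the first assertion. From now on, absorb $\Pi$ into $H'$.

*Step 4: relative error.* Let $\delta\le c\Delta^K$, $B=H'H^{-1}$ and $Q_k(\lambda)=\prod_{l\ne k}(\lambda-\lambda_l)$. The two diagonalisations give

$$h_j'^\top Q_k(S)=Q_k(\lambda_k)B_{jk}h_k^\top,\qquad h_j'^\top Q_k(S')=Q_k(\lambda_j')h_j'^\top.$$

Here $\|Q_k(S)-Q_k(S')\|\le C\delta$ and $|Q_k(\lambda_k)|\ge c\Delta^{K-1}$. Multiplying by $h_k$ yields

$$\Big|B_{jk}-\frac{Q_k(\lambda_j')}{Q_k(\lambda_k)}h_j'^\top h_k\Big|\le C\delta\Delta^{1-K}.$$

For $j\ne k$, the ratio equals $p(\lambda_j')/\{(\lambda_j'-\lambda_k)Q_k(\lambda_k)\}=O(\delta\Delta^{-K})$. For $j=k$, (A.11) shows that it equals

$$\prod_{l\ne k}\Big(1+\frac{\lambda_k'-\lambda_k}{\lambda_k-\lambda_l}\Big)=1+O(\delta\Delta^{-K}).$$

Also $h_k'^\top h_k=1+O(\delta\Delta^{1-K})$. Hence $\|B-I_K\|\le C\delta\Delta^{-K}$. ∎

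**Proof of Theorem 3.4.** Let $O$ be the orthogonal matrix in Lemma B.6, and let $\mu^O$ be the image of $\mu$ under $(y_1,y_2)\mapsto(O^\top y_1,O^\top y_2)$. Then $(HO,\mu^O)\in\mathcal Q$.

Let $\mu_T$ be the empirical law of $(Y_t,Y_{t+1})$. Applying (A.1) at each frequency gives $\mathrm E\,d(\mu_T,\mu)^2\le C/T$. The distance $d$ is orthogonally invariant, and $\int\|\omega\|^2(1+\|\omega\|^2)^{-K-2}d\omega<\infty$. Thus

$$d(\widehat\mu,\mu^O)\le\frac CT\sum_t\|\widehat Y_t-O^\top Y_t\|+d(\mu_T,\mu)=O_P(\eta).$$

It follows that $\delta=d(\widetilde\mu,\mu^O)=O_P(\eta)$. Proposition 3.3 gives $\|\Pi\widehat H-HO\|=O_P(e_F)$. Now

$$\Pi\widetilde F_t-F_t=(\Pi\widehat H-HO)\widehat Y_t+HO(\widehat Y_t-O^\top Y_t).$$

Since $\|H\|\le\sqrt K$ and $\eta\le e_F$, this proves the bound on $\ell_F$.

For the loadings, the case $\Delta=0$ is trivial. If $\delta>c\Delta^K>0$, then $\ell_\Lambda\le1\le C\delta\Delta^{-K}$. Otherwise, $B=\Pi\widehat H(HO)^{-1}$ satisfies $\|B-I_K\|\le C\delta\Delta^{-K}\le1/2$, and

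$$\widetilde\Lambda\Pi^{-1}-\Lambda=\Lambda(B^{-1}-I_K)+(\widehat LO^\top-L)H^{-1}B^{-1}.$$

Lemma B.6 and $\|\Lambda\|_F\ge(N/M)^{1/2}\|H^{-1}\|_F$ give $\ell_\Lambda=O_P(e_\Lambda)$.

The matching lower bounds follow from Theorem 3.1 with $f(z)\propto z+\frac12\sin z$ and $\varrho=1/2$. For this margin, $\log f'$ is bounded. ∎

## Appendix B. Technical lemmas

We use standard properties of divided differences (de Boor, 2005). For possibly repeated points in $J$, a divided difference of $a$ of order $k$ is an average of $a^{(k)}/k!$ over $J$. The averaging measure depends only on the points. Newton's formula and the resulting bound are

$$\mathcal I_\tau a=\sum_{k=0}^{K-1}a[x_1,\dots,x_{k+1}]\prod_{l\le k}(x-x_l),\qquad
\|\mathcal I_\tau a\|\le\sum_{k=0}^{K-1}\frac{2^k}{k!}\sup_J|a^{(k)}|. \tag{B.1}$$

With $q_\tau(x,\xi)=u(\cdot,\xi)[x_1,\dots,x_K,x]$, the interpolation remainder is

$$u=w_\tau+P_\tau q_\tau. \tag{B.2}$$

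**Lemma B.1.** *Let $\tau,\tau'\in[1/4,1/2]$.*

*(i) The nodes $x_j(\tau)$ are at least $b/K^2$ apart.*

*(ii) Some node $x_j(\tau')$ is at least $b|\tau-\tau'|/(5K)$ from every node $x_k(\tau)$.*

*(iii) If $b\le b_0(K)$, then $\big|\log\|V_\tau^{-1}\|_F-\log\|V_{\tau'}^{-1}\|_F\big|\ge|\tau-\tau'|/8$. For $\tau=1/4$ and $\tau'=1/2$, an absolute $b_0$ suffices.*

**Proof.** Since $\mathcal T_K'(\cos\vartheta)=K\sin(K\vartheta)/\sin\vartheta$, we have $|\mathcal T_K'|\le K^2$ on $[-1,1]$ and $|\mathcal T_K'|\le3K$ on $[-0.9,0.9]$.

(i) Between consecutive solutions of $\mathcal T_K=\tau$, the polynomial reaches $\pm1$ and returns. Its total variation there is at least one.

(ii) Consecutive solutions of $\cos\varphi=\tau'$ are at most $4\pi/3$ apart, so one lies in $[K\pi/6,5K\pi/6]$. The corresponding node has $|x_j(\tau')|/b\le\sqrt3/2$. Its distance from any $x_k(\tau)$ is at least $b\min\{0.03,|\tau-\tau'|/(3K)\}$, which gives the claim.

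(iii) Column $j$ of $V_\tau^{-1}$ is the polynomial $P_\tau(x)/\{(x-x_j)P_\tau'(x_j)\}$. Thus

$$\|V_\tau^{-1}\|_F^2=\frac{b^2}{\gamma^2}\sum_j\frac{n_j(\tau)}{\mathcal T_K'(\cos\vartheta_j)^2},\qquad n_j(\tau)=\Big\|\prod_{l\ne j}(x-x_l)\Big\|^2,$$

where polynomials carry their coefficient norm. Summing $\sin^2\vartheta_j$ gives

$$\Upsilon(\tau):=\sum_j\mathcal T_K'(\cos\vartheta_j)^{-2}=\begin{cases}\{4(1+\tau)\}^{-1},&K=2,\\ \{2K(1-\tau^2)\}^{-1},&K\ge3.\end{cases}$$

The derivative of $\log\Upsilon$ has constant sign and modulus at least $1/2$. For fixed $K$, both $n_j-1$ and $\partial_\tau n_j$ are $O(b^2)$, which proves the first claim.

For the second, Parseval's identity on the unit circle gives $n_j(\tau)=\|P_\tau\|^2(1+O(b))$ with an absolute constant. It remains to note that $\|P_\tau\|\ge1$ and $\|P_\tau-P_{\tau'}\|\le\gamma\le b$. ∎

The next identity is the source of the exponent $K$. It expresses a change of the nodes as a perturbation of size $\gamma$ of the Gaussian input.

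**Lemma B.2.** *Let $v_\tau(\xi)=\mathcal I_\tau[\sigma q_\tau/f'(z)]$. Then*

$$\partial_\tau w_\tau=\gamma\,\mathcal I_\tau q_\tau=\gamma\,(D_\xi w_\tau)v_\tau.$$

**Proof.** Differentiating $P_\tau(x_j)=0$ gives $\partial_\tau x_j=\gamma/P_\tau'(x_j)$. Differentiating $w_\tau(x_j)=u(x_j)$ and using (B.2) gives

$$(\partial_\tau w_\tau)(x_j)=(u-w_\tau)'(x_j)\,\partial_\tau x_j=\gamma q_\tau(x_j).$$

For $v\in\mathbb R^K$, the polynomial $(D_\xi w_\tau)v$ takes the value $f'(z(x_j,\xi))v(x_j)/\sigma(x_j)$ at $x_j$. For $v=v_\tau$, this equals $q_\tau(x_j)$. The three polynomials in the statement therefore agree at all $K$ nodes. ∎

**Lemma B.3.** *Let $\xi\sim N(0,I_K)$, and choose $R$ with $\mathrm P(\|\xi\|>R)=1/(10T)$. Put*

$$A^2=\sup_\tau\mathrm E\big[(\|v_\tau\|^2+\|D_\xi v_\tau\|_F^2)\mathbf 1\{\|\xi\|\le R+2\}\big].$$

*Then, with $C$ depending only on $\varrho$,*

$$\mathrm{TV}\big((W_t^\tau)_{t\le T},(W_t^{\tau'})_{t\le T}\big)\le\tfrac1{10}+CA\gamma|\tau-\tau'|\sqrt T.$$

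**Proof.** The vector $\Xi=(\xi_1,\dots,\xi_T)$ has covariance $\Gamma_T$ with $\|\Gamma_T^{-1}\|\le(1+|\varrho|)/(1-|\varrho|)$. For a smooth vector field $\mathbf v$ that is bounded together with its derivatives, set $\mathcal D\mathbf v=\Xi^\top\Gamma_T^{-1}\mathbf v-\operatorname{div}\mathbf v$. Gaussian integration by parts gives (Nualart, 2006, Section 1.3)

$$\mathrm E(\mathcal D\mathbf v)^2=\mathrm E[\mathbf v^\top\Gamma_T^{-1}\mathbf v]+\mathrm E\operatorname{Tr}[(D\mathbf v)^2].$$

If $\mathbf v$ has compact support, it also gives $\mathrm E[\mathbf v^\top\nabla a]=\mathrm E[a\,\mathcal D\mathbf v]$ for every smooth $a$.

Let $\chi_R:\mathbb R^K\to[0,1]$ be smooth, equal to one on $\mathcal B_R$ and zero outside $\mathcal B_{R+1}$, with $\|\nabla\chi_R\|\le2$. Put $\bar\chi=\prod_t\chi_R(\xi_t)$, and let $\mathbf v$ have blocks $(\chi_{R+1}v_\tau)(\xi_t)$. Its derivative is block diagonal, so $\mathrm E|\mathcal D\mathbf v|\le CA\sqrt T$. Also

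$$\mathrm E|\mathbf v^\top\nabla\bar\chi|\le2TA\,\mathrm P(\|\xi\|>R)^{1/2}\le A\sqrt T.$$

For smooth $\phi:\mathbb R^{KT}\to[0,1]$, Lemma B.2 now gives

$$\Big|\frac{d}{d\tau}\mathrm E[\bar\chi\,\phi(W^\tau)]\Big|
=\gamma\,\big|\mathrm E[\phi(W^\tau)\{\bar\chi\,\mathcal D\mathbf v-\mathbf v^\top\nabla\bar\chi\}]\big|\le CA\gamma\sqrt T.$$

Integrate in $\tau$ and use $\mathrm E(1-\bar\chi)\le1/10$. Taking the supremum over $\phi$ proves the lemma. ∎

**Lemma B.4.** *Fix $K$ and $\varrho$, and suppose that Assumption 3 holds. For some $b_0>0$, the following hold uniformly in $b\le b_0$ and $\tau$.*

*(i) For $2\le m'<m$, $\|w_\tau\|_{L^{m'}}\le C$ and $\|\partial_\tau w_\tau\|_{L^{m'}}\le C\gamma$. The eigenvalues of $\Sigma_\tau=\operatorname{Var}(W_t^\tau)$ lie in $[c,C]$.*

*(ii) On a fixed set $E$ of positive Gaussian probability, the polynomial $w_\tau(\xi)$ and its derivative are at least $c$ on $J$.*

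*(iii) If $\log f'$ is bounded, or if $b\log T\le C_1$, then $A\le C$ in Lemma B.3. The constant may depend on $C_1$.*

*(iv) If $\varrho\ne0$, $m>4$ and $f$ is real-analytic and not affine, Assumption 1 holds with fixed $M,r$.*

**Proof.** On $J$, every derivative of $u$ in $(x,\xi)$ of positive order is bounded by $f'(z)$ times a polynomial in $\|\xi\|$. Every derivative of $\sigma/f'(z)$ is bounded by $1/f'(z)$ times such a polynomial.

(i) For fixed $x$, $z(x,\xi)$ is standard normal. Hölder's inequality therefore bounds $\|\partial_x^ku(x,\xi)\|_{L^{m'}}$ uniformly in $x\in J$, for each $k\ge0$. The Newton coefficients of $w_\tau$ and $\mathcal I_\tau q_\tau$ are divided differences of $u$. Minkowski's inequality and Lemma B.2 give the two moment bounds.

As $b\to0$, (B.1) shows that $w_\tau(\xi)$ converges to the Taylor polynomial $w_*(\xi)$ of $u(\cdot,\xi)$ at zero. The convergence is uniform in $\tau$ and locally uniform in $\xi$. By uniform integrability, it also holds in $L^2$.

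The constant coefficient of $w_*$ is $f(\xi^{(0)})$. For $k\ge1$, its $k$th coefficient is $f'(\xi^{(0)})\xi^{(k)}$ plus a function of the earlier coordinates. Hence $w_*(\xi)$ has a density, and its covariance is positive definite.

(ii) The first two coefficients of $w_*$ are $f(\xi^{(0)})$ and $f'(\xi^{(0)})\xi^{(1)}$. Take a closed ball $E$ on which both are positive, and use the uniform convergence.

(iii) Each $x$-derivative of $q_\tau$ is a multiple of a divided difference of $u$ of order at least $K$. Thus (B.1) gives

$$\|v_\tau\|+\|D_\xi v_\tau\|_F\le C(1+\|\xi\|)^C\sup_{x,x'\in J}\frac{f'(z(x,\xi))}{f'(z(x',\xi))}.$$

If $\log f'$ is bounded, so is the supremum. In general, $|z|\le\|\xi\|$ and $|z(x,\xi)-z(x',\xi)|\le Cb\|\xi\|$, so the supremum is at most $\exp\{Cb(1+\|\xi\|)^2\}$. Since $R^2\le C(1+\log T)$, this is bounded on $\mathcal B_{R+2}$ when $b\log T\le C_1$.

(iv) Take $Y_t=\Sigma_\tau^{-1/2}W_t^\tau$. All lag-one canonical correlations equal $|\varrho|$, and $\rho_k=|\varrho|^{k-1}$. Part (i) bounds the fourth moment.

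Since $f(Z)$ has mean zero, $\psi=f^{-1}$ is analytic near zero. On a fixed neighbourhood of $w=0$, the inverse of $w_\tau$ is

$$w\mapsto\mathcal I_\tau[\sigma(\cdot)\,\psi(w(\cdot))].$$

By (B.1), its derivatives of each order are uniformly bounded. Its Jacobian is conjugate, through $V_\tau$, to a diagonal matrix, and has determinant $\prod_j\sigma(x_j)\psi'(w(x_j))$. The change-of-variables formula and part (i) give Assumption 1(ii) for small $r$.

Finally, $\psi''$ has finitely many zeros in $[-r,r]$. Assumption 1(iii) therefore holds for large $M$. ∎

**Lemma B.5.** *For the margin in Theorem 3.2, $A\le C_0^K$ with $C_0$ absolute. Lemma B.4(ii) holds with absolute $b_0$ and $c$, and with $\mathrm P(\xi\in E)$ bounded below by an absolute constant.*

**Proof.** Put $s=\sum_k2^{-k}|\xi^{(k)}|$. By convexity, $\mathrm Ee^{8s}\le\mathrm Ee^{16|\xi^{(0)}|}$.

On the complex disc $|x|\le1/2$, we have $|\sigma(x)^2-1|\le1/3$. Hence $z$ is analytic there, with $|z|\le2s$ and $|\partial z/\partial\xi^{(k)}|\le2$. The functions $u$ and $\sigma/f'(z)$, and their first partial derivatives in $\xi$, are bounded by $Ce^{2s}$.

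For $|x|\le1/4$,

$$q_\tau(x,\xi)=\frac1{2\pi i}\oint_{|\zeta|=1/2}\frac{u(\zeta,\xi)}{P_\tau(\zeta)(\zeta-x)}\,d\zeta,$$

and $|P_\tau(\zeta)|\ge(3/8)^K$ on the contour. Thus $q_\tau$ and its first partial derivatives in $\xi$ are bounded by $C(8/3)^Ke^{2s}$.

For $a$ analytic on $|x|\le1/4$, Cauchy's estimates and (B.1) give $\|\mathcal I_\tau a\|\le16^K\sup_{|x|\le1/4}|a|$. Therefore $\|v_\tau\|+\|D_\xi v_\tau\|_F\le C^Ke^{4s}$, which proves $A\le C_0^K$.

Now let

$$E=\Big\{\xi^{(0)},\xi^{(1)}\in[1,2],\ \sum_{k\ge2}2^{-k}|\xi^{(k)}|\le1\Big\}.$$

By independence and Markov's inequality, its probability is bounded below independently of $K$. On $E$, $u$ is bounded on $|x|\le1/2$, while $u(0)$ and $u'(0)$ are bounded below by positive constants. So $u,u'\ge2c$ on $J$ for small $b$.

On $|x|\le2b$, we have $|P_\tau q_\tau|\le C(8b)^K\le Cb^2$. Cauchy's estimate gives $|(P_\tau q_\tau)'|\le Cb$ on $J$. The conclusion follows from (B.2). ∎

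The last lemma is a standard PCA bound of the type in Bai and Ng (2002). We include a proof because uniformity is needed.

**Lemma B.6.** *Uniformly over $\mathcal M(0)$, there is a random orthogonal matrix $O$ such that*

$$T^{-1/2}\|\widehat Y-YO\|_F+N^{-1/2}\|\widehat L-LO\|_F=O_P(\eta).$$

**Proof.** By (A.1), $Y^\top Y/T=I_K+O_P(T^{-1/2})$. Assumption 2 gives

$$\frac{\|XX^\top-YL^\top LY^\top\|}{NT}\le\frac{2\|Y\|\|\varepsilon L\|+\|\varepsilon\|^2}{NT}=O_P(\eta).$$

The matrix $YL^\top LY^\top/(NT)$ has rank at most $K$. With probability tending to one, its $K$th eigenvalue is at least $1/(2M)$.

After orthogonal alignment, the Frobenius distance between the leading $K$ eigenvectors of two symmetric matrices is at most $2^{3/2}\sqrt K$ times their operator-norm distance, divided by the $K$th eigengap of either matrix (Yu, Wang and Samworth, 2015, Theorem 2). Hence

$$\|\widehat Y/\sqrt T-Y(Y^\top Y)^{-1/2}O\|_F=O_P(\eta),$$

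which proves the first bound. The second follows from Assumption 2 and

$$\widehat L-LO=L\Big(\frac{Y^\top\widehat Y}T-O\Big)+\frac{\varepsilon^\top YO}T+\frac{\varepsilon^\top(\widehat Y-YO)}T. \qquad ∎$$
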